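# A Near-Optimal Bound for Matching and Registration with Outliers in the Convex Oracle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We are given $m$ correspondences whose residuals are pseudoconvex functions of $n$ parameters, and we seek a transformation with the largest number of inliers. Olsson, Enqvist and Kahl showed that $O(m^{n+2})$ time suffices. Other general methods take $O(m^{n+1})$ time, or $O(mk^{n+1})$ time when the optimum has $k\ge1$ outliers.

For fixed $n\ge2$ and $\varepsilon>0$ and a compact convex parameter domain, we give a Monte Carlo algorithm that finds an exact optimum in expected time $O(mk^{n-1}+k^{n+\varepsilon})$. An inlier test, or a convex program on at most $n+1$ correspondences, counts as one step. The algorithm uses $O(mk^{n-1})$ such operations in expectation. We prove that this number is optimal up to a constant factor for black-box residuals, for all sufficiently large $k\le m/4$.

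## 1. Introduction

Triangulation, camera pose and homography estimation all require fitting a few parameters to correspondences of which some are wrong. The usual criterion is maximum consensus: find the transformation that agrees with the most correspondences, up to a given tolerance.

The main theorem of Olsson, Enqvist and Kahl [16] says that, for pseudoconvex residuals in $n$ variables, an optimal transformation is determined by at most $n+1$ correspondences. This leaves $O(m^{n+1})$ candidates, and each is scored against all $m$ correspondences. Later general methods have fewer candidates, but their worst-case bounds still charge a pass through the data to each one.

We show that this pass can be avoided by using convexity alone. Our results, for fixed $n\ge 2$ and a compact convex domain, are the following.

- An optimum with $k$ outliers can be found, with probability at least $0.99$, in expected time $O(mk^{n-1}+k^{n+\varepsilon})$ and without knowing $k$ (Theorem 3.5). Inlier tests and constant-size convex programs have unit cost. In particular, $O(m^{n+\varepsilon})$ time suffices at every outlier rate.
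- Any algorithm that accesses the residuals through evaluations and convex programs, and pays for each correspondence involved, has cost $\Omega(mk^{n-1})$ for sufficiently large $k\le m/4$ (Theorem 5.15).

In this model and range, our number of geometric operations is therefore optimal. The total time is optimal when $k\le m^{1/(1+\varepsilon)}$, and within a factor $O(k^\varepsilon)$ of optimal otherwise. No general position assumption is made.

The results are theoretical. The constants grow quickly with $n$ and $1/\varepsilon$, and the algorithm gives no deterministic certificate of optimality. The lower bound does not apply to methods that exploit an explicit formula for the residuals.

### 1.1. Related Work

Enqvist, Ask, Kahl and Åström [9] reduced the bound of [16] to $O(m^{n+1})$ by enumerating critical points. Their method also covers nonconvex problems, which ours does not. Matoušek [13] solved nondegenerate LP-type problems of combinatorial dimension $d$ with $k$ violated constraints in $O(mk^d)$ time. For the min-max formulation in [16] this is $O(mk^{n+1})$, and it underlies the searches in [12, 6]. Standard random sampling lowers the bound to $O(mk^n)$, which is what one gets by scoring the candidates of Section 3.3 directly. We save a further factor of almost $k$. When $n$ is part of the input, the problem is NP-hard, and W[1]-hard in $n$ [5].

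More is known for halfspaces. Their arrangement can be built in $O(m^n)$ time [8], and this exponent is optimal under the affine degeneracy conjecture (see [5, 15]). Chan [3] obtained expected time $O((m+k^2)\log m)$ for $n=2$ and close to $O(m+k^{11/4}m^{1/4})$ for $n=3$. Such methods depend on the boundaries having bounded complexity. The boundaries of two general convex sets can cross arbitrarily often.

We borrow several ideas. Lemma 3.4 is a form of the observation that Bukh and Jeffs [2] used to count intersection patterns of convex sets. Branching on violated constraints comes from Clarkson [7], and Lemma 3.9 is an iterated version of the sampling lemma of Gärtner and Welzl [10]. Lemma 4.11 combines Wegner's collapsing argument [17] with low-degree peeling, as in triangle listing [4]. The recursion uses bit sampling [11] and ball growing [1].

## 2. Problem Formulation

Let $H=\{1,\dots,m\}$ index the correspondences, and let $\Omega\subset\mathbb R^n$ be a nonempty compact convex set of parameters, where $n\ge2$ is fixed. For residuals $r_i$ and a tolerance $\alpha$, put
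$$C_i=\{t\in\Omega: r_i(t)\le\alpha\},\qquad I(t)=\{i\in H:t\in C_i\}.$$
We assume only that each $C_i$ is closed and convex, which holds for pseudoconvex residuals. We say that $t$ *violates* $i$ if $t\notin C_i$. The problem is
$$\max_{t\in\Omega}|I(t)|.\tag{1}$$

For $F\subseteq H$, let $C_F=\Omega\cap\bigcap_{i\in F}C_i$, and call $F$ *consistent* if $C_F\neq\emptyset$. Points are ordered lexicographically. The smallest and largest points of $C_F$ are denoted by $z^-(F)$ and $z^+(F)$. Both are $\bot$ if $F$ is inconsistent. The letter $\sigma$ stands for a sign, and $F+i$ and $F-i$ denote insertion and deletion.

The residuals are accessed through two *primitives*:

1. test whether $t\in C_i$;
2. compute $z^\sigma(F)$ for a set with $|F|\le n+1$.

A primitive and a comparison of two points each take unit time. For larger $F$, computing $z^\sigma(F)$ is an LP-type problem of combinatorial dimension at most $n+1$, so it takes $O(|F|)$ expected time and primitives [7, 14].

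**Example 2.1.** The applications in [16] lead to second order cone constraints, and fit this setting once the parameters are bounded. For triangulation ($n=3$) our bound is $O(mk^2+k^{3+\varepsilon})$, against $O(m^5)$ in [16]. For camera pose ($n=11$) it is $O(mk^{10}+k^{11+\varepsilon})$, against $O(m^{13})$.

A *$p$-sample* of a set contains each element independently with probability $p$. Constants may depend on $n$ and $\varepsilon$, and $\tilde O$ also hides powers of $\log m$.

## 3. Theory

### 3.1. Bases and Slices

All the geometry we need follows from one classical result.

**Theorem 3.2 (Helly).** *If finitely many convex sets in $\mathbb R^d$ have no common point, then some subfamily of at most $d+1$ of them has no common point.*

**Lemma 3.3.** *Let $K\subseteq\Omega$ be a compact convex subset of a $d$-dimensional affine space, with $K\cap C_F\ne\emptyset$. The smallest point of $K\cap C_F$ is the smallest point of $K\cap C_B$ for some $B\subseteq F$ with $|B|\le d$. The same holds for largest points.*

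*Proof.* Let $x$ be the smallest point. The convex sets $\{t\in K:t<x\}$ and $K\cap C_i$, $i\in F$, have no common point. The subfamily given by Helly's theorem includes the first set, because the others all contain $x$. Let $B$ index its remaining members. □

Call $i\in F$ *essential* if $z^\sigma(F-i)\ne z^\sigma(F)$. For a given sign, $F$ has at most $n+1$ essential elements. Indeed, they lie in the set $B$ of Lemma 3.3 if $F$ is consistent, and in every inconsistent subset otherwise.

Let $Y$ be the set of all points $z^\pm(F)$. By Lemma 3.3, $|Y|=O(m^n)$. Our algorithm handles only points of $Y$, which permits the following simplification in the analysis.

Replace $C_i$ by $\operatorname{conv}(Y\cap C_i)$ and $\Omega$ by $\operatorname{conv}Y$. This changes no value $z^\pm(F)$ and no set $I(x)$ with $x\in Y$. All the sets $C_F$ are now polytopes. For small $\eta>0$, the function $h(t)=\sum_j\eta^{j-1}t_j$ orders their vertices lexicographically. We may thus assume in Sections 3 and 4 that a linear function $h$ is strictly increasing on $Y$, and that $z^-(F)$ and $z^+(F)$ are its unique minimizer and maximizer on $C_F$.

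**Lemma 3.4 (after [2]).** *Let $x=z^\sigma(Q\cup B)\neq\bot$, where $|B|=n$, and let $i\notin B$.*

*(a) We have $x\in C_i$ if and only if, for every $a\in B$, the set $E_a=Q\cup(B-a+i)$ is consistent and $z^-(E_a)\le x\le z^+(E_a)$.*

*(b) If $C_i$ contains the $2n$ points $z^\pm(Q\cup(B-a))$, $a\in B$, then it contains $x$.*

*Proof.* In (a), necessity is clear. For sufficiency, let $\Pi$ be the hyperplane $\{h=h(x)\}$, and consider the $n+1$ convex sets $\Pi\cap C_Q\cap C_b$, $b\in B+i$. If we omit $i$, the others contain $x$. If we omit $a\in B$, the others meet, because the convex set $C_{E_a}$ has a point on each closed side of $\Pi$. By Helly's theorem in $\Pi$, all $n+1$ sets meet. The only point of $\Pi\cap C_{Q\cup B}$ is $x$, so $x\in C_i$.

Under the hypothesis of (b), $z^\pm(E_a)=z^\pm(Q\cup(B-a))$. The point $x$ lies between these two, so (a) applies. □

### 3.2. Main Theorem

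**Theorem 3.5.** *Fix $n\ge2$ and $0<\varepsilon\le1$. In the setting of Section 2, there is a randomized algorithm that solves (1) with probability at least $0.99$. Its expected running time is*
$$O(mk^{n-1}+k^{n+\varepsilon}),$$
*and its expected number of primitives is $O(mk^{n-1})$. Here $k=\max\{1,\;m-\max_t|I(t)|\}$ is not known to the algorithm.*

The theorem follows from a version in which a bound on the number of outliers is supplied.

**Proposition 3.6.** *There is an algorithm that, given an integer $1\le k\le m$, always stops within $O(mk^{n-1})$ primitives and $O(mk^{n-1}+k^{n+\varepsilon})$ time. If the optimum has at most $k$ outliers, it returns an optimal point with probability at least a positive constant.*

*Proof of Theorem 3.5.* Try the bounds $1,2,4,\dots$, capped at $m$. For each bound, run the algorithm of the proposition a constant number of times, so that for a valid bound all runs fail with probability at most $\gamma=\min\{0.01,2^{-n-2}\}$. Score each output with $m$ tests and keep the best point seen, starting from $z^-(\emptyset)$. Stop when its number of outliers is at most the current bound.

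We cannot stop before the first valid bound. At that bound we stop with an optimum with probability at least $1-\gamma$. Each later stage multiplies the cost bound by at most $2^{n+1}$ and the probability of being reached by at most $\gamma$. The expected cost is therefore dominated by the first valid stage. □

The rest of Sections 3 and 4 proves Proposition 3.6. From now on $k$ is the supplied bound. In statements about success we assume that it is valid. Fix a largest consistent set $I^*$ and let $t^*=z^-(I^*)$, so that $I(t^*)=I^*$. We may assume that $m$ exceeds a suitable constant, since otherwise exhaustive search suffices.

### 3.3. A Reformulation

We first replace the geometric problem by two trees, after which no more primitives are needed.

**Algorithm 3.7.** Draw a $1/(2k)$-sample $Q_0$ of $H$. For each sign $\sigma$, build a tree whose nodes are sequences and whose root is the empty sequence.

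- The node $(i_1,\dots,i_d)$ has the label $z^\sigma(Q_0\cup\{i_1,\dots,i_d\})$.
- If $d<n$ and the label is a point, test it against all of $H$. For each violated $i$, create the child $(i_1,\dots,i_d,i)$. Store the children both in a list and in an array indexed by $H$.

Abort if there are more than $ck^d$ nodes at some depth $d$, or after $cmk^{n-1}$ steps, where $c$ is a large constant.

We call the labels other than $\bot$ *candidates*.

**Lemma 3.8.** *Suppose the trees have been built.*

*(a) For $|F|\le n$, a node with entries in $F$ and label $z^\sigma(Q_0\cup F)$ can be found in constant time.*

*(b) Such a node exists for $F$ of any size, if $Q_0\cup F$ is consistent.*

*(c) Whether a given candidate violates a given $i$ can be decided in constant time, without primitives.*

*Proof.* For (a), start at the root. While the current node has a child indexed by an element of $F$, move to that child. The entries along the path are distinct. We end either at the label $\bot$, in which case $Q_0\cup F$ is inconsistent, or at a point that satisfies all of $F$. That point is extreme for a subset of $Q_0\cup F$, so it equals $z^\sigma(Q_0\cup F)$.

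Part (b) follows from (a) and Lemma 3.3 with $K=C_{Q_0}$.

For (c), the answer is stored if the depth is less than $n$. At depth $n$ it is trivial if $i$ is an entry of the node. Otherwise it follows from (a) and Lemma 3.4(a). □

**Lemma 3.9.** *Let $Q$ be a $p$-sample of $I^*$, and fix $S\subseteq H$ and $\sigma$. Consider sequences $(i_1,\dots,i_d)$ such that, for each $j$, the value $z^\sigma(Q\cup S\cup\{i_1,\dots,i_{j-1}\})$ is a point violating $i_j$. Their expected number is at most $(k+(n+1)/p)^d$.*

*Proof.* Fix the $u$ positions that hold elements outside $I^*$, and fix those elements. There are at most $\binom du k^u$ choices. The other $d-u$ entries are distinct elements of $I^*\setminus Q$. Adding them to $Q$ gives a set $Q'$, and $\Pr[Q]\le p^{-(d-u)}\Pr[Q']$.

Put $F_j=Q\cup S\cup\{i_1,\dots,i_j\}$. The set $F_d$ is determined by $Q'$ and the fixed choices. Each $i_j$ is essential in $F_j$, and $F_{j-1}=F_j-i_j$. Working backwards, each $Q'$ arises from at most $(n+1)^{d-u}$ pairs consisting of a set $Q$ and a sequence. Summing over $Q'$ and then over $u$ gives the bound. □

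The event $Q_0\subseteq I^*$ has probability at least $(1-1/(2k))^k\ge1/2$. **We condition on it in all estimates of success below.** Then $Q_0$ is a $1/(2k)$-sample of $I^*$.

By Lemma 3.9, the expected number of nodes at depth $d$ is $O(k^d)$. Also $\mathbb E|Q_0|\le m/(2k)$. When both quantities are within a constant factor of these bounds, the labels take $O(k^n\cdot m/k)$ expected time and the tests take $O(k^{n-1}\cdot m)$. By Markov's inequality, Algorithm 3.7 aborts with probability at most $1/10$ if $c$ is large.

By Lemma 3.8(b) with $F=I^*$, the point $t^*$ is a candidate. It remains to pick out a best candidate among $O(k^n)$.

## 4. Algorithms

All inlier tests in this section are made through Lemma 3.8(c).

### 4.1. Few Outliers

Suppose that $k^2\le m$. Candidates of depth less than $n$ have already been scored. For a candidate of depth $n$ with set of entries $B$, find the $2n$ nodes labelled $z^\pm(Q_0\cup(B-a))$, $a\in B$. They have depth less than $n$, so their violators are listed. By Lemma 3.4(b), these lists contain every violator of the candidate. If each list has length at most $ck$, test their members to get the exact score. Otherwise skip the candidate. Return the best candidate scored. This takes $O(k^{n+1})\le O(mk^{n-1})$ time.

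Fix $B^*\subseteq I^*$ with $|B^*|\le n$ and $z^-(B^*)=t^*$. Some node with entries in $B^*$ has the label $t^*$. If its depth is $n$, its set of entries is $B^*$. Lemma 3.9 with $S=B^*-a$ and $d=1$ shows that each of its $2n$ lists has expected length $O(k)$. For large $c$, it is therefore skipped with probability at most $1/10$. This proves Proposition 3.6 when $k^2\le m$.

### 4.2. Many Outliers

Now suppose that $m<k^2$. We recursively collect candidates whose inlier sets are close to a common reference set, and store only the differences. Put
$$L=\lceil11/\varepsilon\rceil,\qquad\lambda=m^{1/L},\qquad\mu=m^{1/L^2},\qquad s=\lceil16(n+2)\ln m\rceil .$$

#### 4.2.1 Cells

**Definition 4.10.** A *cell* consists of sets $Q,A\subseteq H$, a number $1\le\delta\le m$, and a list of *records* $(x,\sigma,B)$, where $|B|\le n$ and $x=z^\sigma(Q\cup B)$ is a candidate.

A record is *short* if $|B|<n$ and *long* otherwise. A short record carries a set $\hat I(x)\subseteq I(x)$, stored as the sorted list $D(x)=\hat I(x)\triangle A$. The *weight* of a record is $\delta^{n-|B|}$, and the weight $W$ of the cell is the sum of these weights.

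The cell is *good* if:

- **(G1)** $Q\subseteq I^*$;
- **(G2)** for each $\sigma$ and each $F$ with $Q\cup F$ consistent, there is a record $(z^\sigma(Q\cup F),\sigma,B)$ with $B\subseteq F$;
- **(G3)** $\hat I(x)=I(x)$ for all short records;
- **(G4)** $|I(x)\triangle A|\le\delta$ for all records.

We often name a record by its point. The set $Q$ is used only in the analysis and is never stored. For $A$ we need only its size and a membership test. In every cell, $A$ will be either $H$ or a set stored in the parent cell. The recursion has constant depth, so the test takes $O(\log m)$ time.

When a cell is created, we remove duplicate records. We also remove $(x,\sigma,B)$ if there is a record $(x,\sigma,B')$ with $B'\subsetneq B$. This preserves goodness. Since $(\sigma,B)$ determines $x$, we then have
$$W\le2(n+1)m^n<m^{n+1}.\tag{2}$$
In a good cell, (G2) shows that every $B$ is *minimal*: no proper subset of it defines the same point with the same sign.

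For $|F|\le n$, we *look up* $z^\sigma(Q\cup F)$ by searching for a record $(y,\sigma,B)$ with $B\subseteq F$ and $y\in C_F$. This takes $O(\log m)$ time. A successful search gives the correct point in any cell. In a good cell, the search succeeds whenever $Q\cup F$ is consistent.

The *root cell* has $Q=Q_0$, $A=H$ and $\delta=\min\{m,k(s+1)\}$. Its records are the tree nodes labelled by points, with $B$ the set of entries. For short records, $D(x)$ is the list of violators. Its weight is
$$W_0=O\Big(\sum_{d\le n}k^d\delta^{n-d}\Big)=\tilde O(k^n).$$
Conditions (G1)–(G3) hold by our conditioning and Lemma 3.8. A fixed point of $Y$ that violates more than $ks$ members of $I^*$ lies in $C_{Q_0}$ with probability at most $e^{-s/2}$. By a union bound over $Y$, (G4) fails with probability $o(1)$.

Call $T\subseteq H\setminus A$ *live* if $Q\cup T$ is consistent. In a good cell, every live set satisfies $B\subseteq T\subseteq I(x)\setminus A$ for some record $(x,\sigma,B)$. Hence live sets have at most $\delta$ elements, and
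$$\#\{\text{live sets of size }d\}\le\sum_{\text{records with }|B|\le d}\delta^{d-|B|}\le\delta^{d-n}W\qquad(d\le n).\tag{3}$$
All live sets of size at most $n$ can be listed in $\tilde O(W)$ time, by extending each $B$ disjoint from $A$ with elements of $D(x)\setminus A$. Only short records need extending.

#### 4.2.2 Evaluation on a Sample

We also need the live sets of size $n+1$, in compressed form. A *star* is a pair $(S,U)$ of subsets of $H$ with $|S|=n-1$. Its size is $|U|$, and it *covers* the sets $S+a+b$ with $a,b\in U$.

**Lemma 4.11.** *In a good cell, one can compute in $\tilde O(W)$ time a family of stars that covers every live $(n+1)$-set. The stars have size $O(\lambda\delta)$ each and $O(W)$ in total.*

*Proof.* Sort the distinct points of the records and call them *times*. Assign to each live $n$-set $E$ the interval of times from $z^-(Q\cup E)$ to $z^+(Q\cup E)$. By (3) there are at most $W$ such intervals. We first prove a sparsity property.

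*(∗) Let $\tau$ be a time and $\mathcal S$ a family of $(n-1)$-sets. At most $\delta|\mathcal S|$ live $n$-sets have $\tau$ in their interval and all their $(n-1)$-subsets in $\mathcal S$.*

Let $K=C_Q\cap\{h=h(\tau)\}$. For each such set $E$, convexity gives $K\cap C_E\ne\emptyset$. By Lemma 3.3 in dimension $n-1$, the smallest point of $K\cap C_E$ is the smallest point $y_S$ of $K\cap C_S$ for some $(n-1)$-set $S\subset E$. The remaining element of $E$ lies in $I(y_S)\setminus A$. This set is live, so it has at most $\delta$ elements. This proves (∗).

We maintain a collection of *pieces*. A piece is a live $n$-set together with a subinterval of its interval, and pieces of the same set are disjoint. Initially each live $n$-set has one piece, its whole interval. Put $g=\lceil\lambda\delta\rceil$.

One *round* does the following for every $(n-1)$-set $S$ contained in the set of some piece. Let $d_S$ be the number of pieces whose set contains $S$.

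1. Sort their $2d_S$ endpoints. Make the time of every $g$-th endpoint a one-element *block*, and let the remaining gaps be the other blocks. There are at most $1+4d_S/g$ blocks, and each gap contains fewer than $g$ endpoints.
2. Call a block *light* if at most $2g$ of the $d_S$ pieces meet it. For each light block, output the star $(S,U)$, where $U$ consists of those $a$ for which a piece of $S+a$ meets the block.

At the end of the round, remove from every piece the light blocks of all its $(n-1)$-subsets.

For each $S$, the number of incidences between pieces and light blocks is at most
$$\min\{d_S,2g\}\,(1+4d_S/g)\le9d_S .$$
A sweep finds them in $\tilde O(d_S)$ time. Each incidence contributes at most one star element and creates at most one extra piece. So a round increases the number of pieces by at most a constant factor, and a constant number of rounds meets the stated time and size bounds.

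Suppose that $N$ pieces contain the time $\tau$ at the start of a round. Call $S$ *heavy* if it lies in the sets of more than $g$ of these pieces. There are at most $nN/g$ heavy sets. If $S$ is not heavy, its block containing $\tau$ is light, because a piece meeting a gap that contains $\tau$ either contains $\tau$ or has an endpoint in that gap. Thus a piece retains $\tau$ only if all its $(n-1)$-subsets are heavy. By (∗), at most $\delta nN/g\le nN/\lambda$ pieces do so. Initially $N\le m^n$, so no piece remains after $2nL$ rounds when $m$ is large.

Finally, let $T$ be a live $(n+1)$-set. By (G2), $\tau=z^-(Q\cup T)$ is a time, and it lies in the interval of every $n$-subset of $T$. Consider the first round in which one of these subsets loses $\tau$. In that round, some $S=T-a-b$ has a light block containing $\tau$. Both $S+a$ and $S+b$ still have pieces containing $\tau$, so the star of this block covers $T$. □

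**Lemma 4.12.** *There is a procedure that takes a cell and a $p$-sample $R$ of $H$, and computes a set $\hat I(x)\cap R$ for every long record $(x,\sigma,B)$, and a whole set $\hat I(x)$ if $B\cap R\ne\emptyset$. The sets are stored by their differences from $A\cap R$ and $A$, respectively.*

*In any cell, if the procedure finishes, the computed sets are contained in $I(x)$. In a good cell they equal $I(x)\cap R$ and $I(x)$, respectively, and the expected time is $\tilde O(W+\lambda p\delta W)$.*

*Proof.* Call a pair consisting of a long record $(x,\sigma,B)$ and an index $i$ *needed* if $B+i$ meets $R$. A fixed pair is needed with probability at most $(n+1)p$. We test the needed pairs with $i\in B$, and those listed in the three steps below. For every other needed pair, we put $i$ in $\hat I(x)$ exactly when $i\in A$.

Only indices that occur in some $B$ or some stored list $D(x)$ are ever tested, so membership in $R$ need be drawn only for those. A good cell has $O(W)$ such indices, since a short record has weight at least $\delta$. All cost estimates below refer to a good cell.

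*Step 1: violated members of $A$.* For each long record, look up the $2n$ short records for $z^\pm(Q\cup(B-a))$. Abandon the cell if a search fails. Test the needed pairs for which $i$ occurs in one of their lists.

If $i\in A$ occurs in none of the lists, then $C_i$ contains all $2n$ points, and $i\in I(x)$ by Lemma 3.4(b). This proves the containment in $I(x)$ for every cell, and it settles all needed pairs with $i\in A$. After each list has been intersected with $R$ once, the expected cost is $\tilde O(1+p\delta)$ per long record.

It remains to find, in a good cell, all needed pairs with $i\in I(x)\setminus(A\cup B)$.

*Step 2: records for which $B$ meets $A$.* Put $T=B\setminus A$ and $d=|T|\le n-1$. For an index $i$ that we seek, $T+i$ is live. We therefore test all needed pairs for which $i\notin T$ and $T+i$ is live.

For fixed $T$ and $\sigma$, at most $\delta^{n-d}$ long records have $B\setminus A=T$. To see this, build $B$ from $F=T$ one element at a time. While $F\ne B$, minimality implies that $z^\sigma(Q\cup F)$ violates an element of $B\setminus F\subseteq A$. By (G2) and (G4), that point violates at most $\delta$ elements of $A$.

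By (3), the number of pairs under consideration, needed or not, is at most
$$\sum_{d<n}(d+1)\,\delta^{d+1-n}W\cdot2\delta^{n-d}=O(\delta W).$$
For each $T$, store the list of its live one-element extensions and the sublist whose added element is in $R$. A record scans the first list if $B$ meets $R$, and the second otherwise. The expected cost is $\tilde O(W+p\delta W)$.

*Step 3: records for which $B$ avoids $A$.* Here $B+i$ is a live $(n+1)$-set. Compute the stars of Lemma 4.11, which do not depend on $R$. Counted with multiplicity, they cover $O(\lambda\delta W)$ sets. Those that meet $R$ can be listed in time proportional to their number plus the total size of the stars. For each listed set, find the records whose set $B$ is one of its $n$-subsets, and test the remaining element. The expected cost is $\tilde O(W+\lambda p\delta W)$. □

#### 4.2.3 Finding the Global Maximum

**Algorithm 4.13.** Processing a cell of weight $W$.

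If $\delta\le\lambda^2$, apply Lemma 4.12 with $R=H$. Report a record with the largest $|\hat I(x)|$, together with this number.

Otherwise, do the following for each $j=0,\dots,(n+1)L^2-1$, with $\rho=\delta s^{3j}/\lambda^2$ and $\delta'=\rho s$.

1. Draw independently a $1/(2\rho)$-sample $R_0$ and $1/\delta'$-samples $R_1,\dots,R_s$ of $H$. Apply Lemma 4.12 to each. For $u=1,\dots,s$, partition the records into *groups* according to $\hat I(x)\cap R_u$, and compute the weight of each group. In the remaining steps, $\hat I$ for long records refers to the run on $R_0$.
2. For each power of two $M$ with $1\le M\le W$, draw $\lceil W/M\rceil$ records $y$ independently, with probabilities proportional to weight. Discard $y$ if one of its $s$ groups has weight above $2\mu M$.
3. For each remaining $y$, let $X=\hat I(y)\cap R_0$. From the groups of $y$, collect the records $(x,\sigma,B)$ with $X\subseteq\hat I(x)$, and change them to $(x,\sigma,B\setminus X)$. Discard $y$ if none of these is short, or if their total weight with respect to $\delta'$ exceeds $s^{n+1}\mu M$.
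4. Make these records a child cell, with parameters $Q\cup X$, $\delta'$ and $A'=\hat I(o)$, where $o$ is any of its short records.

Then process all children. If the work in a cell, excluding recursive calls, exceeds $\lambda^4W$, abandon that cell.

Each child satisfies Definition 4.10. Indeed, $X\subseteq\hat I(x)\subseteq I(x)$ implies $x=z^\sigma(Q\cup X\cup B)$. A short record of the child either was short already or has $B\cap R_0\neq\emptyset$, so its whole set $\hat I(x)$ is known. Its new list is $D(x)\triangle D(o)$. The set $X$ need not be written out: both $B\setminus X$ and the test $X\subseteq\hat I(x)$ can be computed from $D(x)\cap R_0$ and $D(y)\cap R_0$, using membership tests for $A$ and $R_0$.

**Lemma 4.14.** *Let a good cell be processed. With probability at least $1/4$ it is not abandoned and, in addition, it reports the value $|I^*|$ if $\delta\le\lambda^2$, and has a good child otherwise.*

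*Proof.* By (G1) and (G2), $t^*$ has a record. If $\delta\le\lambda^2$, all records are scored exactly in expected time $\tilde O(\lambda^3W)$, and the claim follows from Markov's inequality. Assume now that $\delta>\lambda^2$.

*The work limit.* Every sampling rate $p$ in Step 1 satisfies $p\delta\le\lambda^2$. Step 1 therefore takes expected time $\tilde O(\lambda^3W)$. By (G4), (2) and the Chernoff bound, all lists $D(x)\cap R_u$ have length $\tilde O(\lambda^2)$ with probability $1-o(1)$. Step 3 then scans $\tilde O(\mu W)$ records at a cost of $\tilde O(\lambda^2)$ each. In Step 4, a short record costs $\tilde O(\delta)$ and has weight at least $\delta'\ge\delta/\lambda^2$, while the total weight of the records handled is $\tilde O(\mu W)$. Since $\mu\le\lambda$, the cell is abandoned with probability $o(1)$.

*Choice of scale.* Define the distance between two records as $|I(x)\triangle I(y)|$. Let $w(\rho)$ be the total weight of the records within distance $\rho$ of $t^*$. By (2),
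$$1\le w(\rho)<\mu^{(n+1)L^2}\quad\text{for all }\rho\ge0 .$$
Hence one of the radii tried satisfies $w(\rho s^3)\le\mu\, w(\rho)$. Fix this radius, and the power of two with $M\le w(\rho)<2M$. Then
$$w(\rho s^3)<2\mu M.\tag{4}$$
With probability at least $1-1/e$, one of the records drawn for this $M$ is within distance $\rho$ of $t^*$. Condition on the first such record $y$. It is independent of $R_0,\dots,R_s$.

*Four events.* We claim that the following hold together with probability at least $1/2-o(1)$.

(i) $X=I^*\cap R_0$.

This holds if $R_0$ avoids $I(y)\triangle I^*$, which has probability at least $1/2$.

(ii) Every record $x$ with $I^*\cap R_0\subseteq I(x)$ is within distance $\delta'/4$ of $t^*$.

Optimality of $I^*$ gives $|I(x)\setminus I^*|\le|I^*\setminus I(x)|$. A record at distance more than $\delta'/4$ thus violates more than $\delta'/8$ members of $I^*$. The sample $R_0$ avoids all of these with probability at most $e^{-s/16}\le m^{-n-2}$. By (2) and a union bound, (ii) fails with probability $o(1)$.

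(iii) Every record within distance $\delta'/2$ of $y$ shares a group with $y$, and no record at distance more than $s\delta'$ does.

For a single record, the two failure probabilities are at most $2^{-s}$ and $se^{-s}$. A union bound again gives $o(1)$.

(iv) The sum of $(\delta')^{\,n-|B\setminus R_0|}$ over the records within distance $\rho s^3$ of $t^*$ is at most $s^{n+1}\mu M$.

One term has expectation at most
$$(\delta')^{n-|B|}\Big(1+\frac{\delta'}{2\rho}\Big)^{|B|}\le s^n\delta^{n-|B|},$$
since $\delta'\le\delta$ for large $m$. By (4) and Markov's inequality, (iv) fails with probability at most $2/s$.

*The child is good.* Assume (i)–(iv). By (iii), all members of the groups of $y$ are within distance $\rho+\rho s^2\le\rho s^3$ of $t^*$. So $y$ passes the weight test of Step 2 by (4), and that of Step 3 by (iv).

By (i) and (ii), the records with $X\subseteq I(x)$, which include $y$, are pairwise within distance $\delta'/2$. By (iii), all of them are collected.

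Suppose that $Q\cup X\cup F$ is consistent. By (G2) in the parent, $z^\sigma(Q\cup X\cup F)$ has a record with $B\subseteq X\cup F$. This record is collected, and $B\setminus X\subseteq F$. Thus the child satisfies (G2). Taking $F=\emptyset$ shows that it has a short record, so it is created. Condition (G1) follows from (i), and (G3) from Lemma 4.12. Condition (G4) follows from the pairwise distance bound, because $A'=I(o)$.

The probability of all this is at least $(1-1/e)/2-o(1)\ge1/4$. □

*Proof of Proposition 3.6 when $m<k^2$.* Process the root cell and return the point with the largest reported value.

For large $m$ we have $\delta'\le\delta/\lambda$, so the recursion has at most $L$ levels. The children of any cell, good or not, have total weight $\tilde O(\mu W)$. All cells together therefore have weight $\tilde O(\mu^LW_0)=\tilde O(\lambda k^n)$. By the work limit, the time is $\tilde O(\lambda^5k^n)$. This is $O(k^{n+\varepsilon})$, because $\lambda^5\le k^{10/L}$ and $\log m\le2\log k$. No primitives are used after Algorithm 3.7.

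The root cell is built and is good with constant probability. By Lemma 4.14, some cell then reports $|I^*|$ with probability at least $4^{-L}$. Every reported value is a lower bound on the number of inliers of its point, even in a cell that is not good. The point returned is then optimal. □

This completes the proof of Theorem 3.5.

## 5. A Matching Lower Bound

We allow more powerful operations than our algorithm uses. A *query* names a set $F\subseteq H$ of any size, costs $\max\{1,|F|\}$, and asks for one of the following:

- the values and derivatives of the residuals in $F$ at a given point;
- a minimizer of a given continuous convex function over $C_F$, or a report that $C_F$ is empty;
- a minimizer of $\max_{i\in F}r_i$ over $\Omega$, with its value, as used in [16].

Ties are broken lexicographically, in the direction chosen by the query.

**Theorem 5.15.** *For every $n\ge2$ there is a $k_0$ such that the following holds for $k_0\le k\le m/4$. Suppose a randomized algorithm accesses the residuals only through queries, and solves (1) with probability at least $2/3$ on every instance with $m$ smooth convex residuals and at most $k$ outliers. Then its expected cost on some such instance is $\Omega(mk^{n-1})$.*

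*Proof.* Take the domain $[-2,2]^n$, the tolerance $\alpha=1$ and $q=\lfloor(k-1)/(n-1)\rfloor$. Let $P$ be the set of unit vectors $x$ with nonnegative coordinates for which every $qx_j^2$ is an integer. Its size is
$$N=\binom{q+n-1}{n-1}=\Omega(k^{n-1}).$$

*The instances.* The first $nq$ residuals are $\exp(\sqrt{a/q}-t_j)$, for $1\le a\le q$ and $1\le j\le n$. A point $t$ of the unit ball is consistent with $\sum_j\lfloor q\max\{t_j,0\}^2\rfloor$ of them. This number is at most $q$, with equality exactly on $P$.

There remain $m'=m-nq\ge m/2\ge nq$ residuals. For each $x\in P$, choose a smooth bump $\varphi_x\ge0$ with $\varphi_x(x)>0$ and Hessian of norm at most $1$, such that the closed supports are disjoint. For a map $\kappa$ from $P$ to the remaining indices, put
$$r_i(t)=\|t\|^2+\sum_{x:\,\kappa(x)=i}\varphi_x(t).$$
These functions are smooth and convex. Call this instance $\mathcal I_\kappa$, and let $\mathcal I_{\kappa,x}$ be the same instance with $\varphi_x$ omitted.

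In $\mathcal I_{\kappa,x}$, the point $x$ has $m'+q$ inliers. Every other point of the unit ball has fewer, and points outside the ball have at most $nq$. So $x$ is the unique optimum. All these instances have at most $(n-1)q+1\le k$ outliers.

*What a query reveals.* A *probe* $(x,i)$ asks whether $\varphi_x$ occurs in $r_i$. We claim that a query on $F$ can be answered with at most $|F|$ probes. This is clear for evaluations.

For an optimization query, let $t_0$ be the answer when all bumps are omitted. Bumps only raise residuals. Hence an infeasible problem stays infeasible, and if $t_0$ lies in no support, it is the true answer. Otherwise $t_0$ lies in the support of a single $\varphi_x$. Probe $(x,i)$ for all $i\in F$, and solve the problem in which only this bump is retained, where present. If that problem is infeasible, so is the true one.

Otherwise its answer $t_1$ lies in the support of $\varphi_x$. If it did not, points near $t_1$ on the segment towards $t_0$ would be outside the support, feasible, and better than $t_1$ in the objective or in the tie-break. All other bumps therefore vanish at $t_1$, so $t_1$ is the true answer. This proves the claim.

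*Counting probes.* Choose $\kappa$ uniformly at random and run the algorithm on $\mathcal I_\kappa$. Let $T$ be the number of probes, and let $Z$ be the number of $x\in P$ for which $(x,\kappa(x))$ is probed. If this probe is not made, the run on $\mathcal I_{\kappa,x}$ with the same random choices is identical. A single output is correct for at most one $x$. Summing the success probabilities over $x$ gives
$$\tfrac23N\le\mathbb EZ+1 .$$

Now fix $x$, the random choices and the other values of $\kappa$. Until $(x,\kappa(x))$ is probed, the run agrees with the run on $\mathcal I_{\kappa,x}$, which does not depend on $\kappa(x)$. So this probe is among the first $\lfloor m'/2\rfloor$ probes at $x$ with probability at most $1/2$. At most $2T/m'$ points receive more probes than that. Hence
$$\mathbb EZ\le\frac N2+\frac{2\,\mathbb ET}{m'} .$$
The two inequalities give $\mathbb ET\ge\frac{m'}2\left(\frac N6-1\right)$. This is $\Omega(mk^{n-1})$ once $N\ge12$. □

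## 6. Conclusions

For pseudoconvex residuals in fixed dimension $n\ge2$ on a compact convex domain, the $O(m^{n+2})$ bound of [16] improves to expected time $O(mk^{n-1}+k^{n+\varepsilon})$, at the price of a small probability of error. For black-box residuals and sufficiently large $k\le m/4$, the number of inlier tests and constant-size convex programs required is $\Theta(mk^{n-1})$. We do not know whether the factor $k^\varepsilon$ can be removed, or whether the same running time can be achieved deterministically.
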